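\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand\I{{\mathcal{I}}}
\newcommand\A{{\mathcal{A}}}
\newcommand\one{{\mathbf{1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Telescoping Proof of the Product Form of Pass-and-Swap Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pass-and-swap (P\&S) queues, introduced by Comte and Dorsman, are order-independent (OI) queues in which a service completion sets off a chain of replacements governed by an undirected graph on the customer classes. Their main theorem states that a stable P\&S queue is quasi-reversible and has the same product-form stationary distribution as the underlying OI queue. We give a short proof of this theorem in full generality. As with the promotion operator of algebraic combinatorics, each transition factors into involutions that act on two adjacent positions. It follows that a given state and departing class have exactly one predecessor per position, and that the flows from these predecessors form a telescoping sum. The argument needs no induction on the balance equations and does not use the corresponding result for OI queues. We also prove a converse: a deterministic intra-queue routing mechanism that does not depend on the rates preserves this product form for all arrival rates and all OI rate functions only if it admits such a factorization. Lastly, we give short proofs of the known stability condition and of the product form of a closed queue and of a closed tandem of two queues on each communicating class. \\[.1cm]
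\textbf{Keywords:} Pass-and-swap queue, order-independent queue, product-form stationary distribution, quasi-reversibility, partial balance, promotion.
\end{abstract}

\section{Introduction} \label{sec:intro}

Since their introduction by Berezner, Kriel, and Krzesinski~\cite{BKK95,K11}, order-independent (OI) queues have become a common explanation for the product-form stationary distributions found in redundancy, matching, and skill-based service systems; see~\cite{GR20} for a survey. Comte and Dorsman~\cite{CD21} enlarged this family by allowing a customer that completes service to eject a customer further down the queue, which may eject another one, and so on. The resulting models are called pass-and-swap (P\&S) queues. The main theorem of that paper \cite[Theorem~2]{CD21} says that these chain reactions affect neither the stationary distribution nor quasi-reversibility. Later work has studied closed networks and extensions of the model~\cite{DG24} and its relation with Whittle networks~\cite{CDG26}.

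\paragraph{Existing proofs}

The difficulty of the theorem lies in one partial balance equation, which involves all transitions that lead to a given state by the departure of a customer of a given class. For OI queues, this equation is classically verified by induction on the queue length \cite[Theorem~3.3]{GR20}. For P\&S queues, the proof in \cite[Appendix~A]{CD21} first lists the predecessors of a state according to the number of customers that move, by means of a recursively defined sequence of positions. The resulting double sum is then evaluated by a second induction, which calls on the OI equation both in its base step and in its induction step. This is the only proof of the general statement that we know of, and the recent paper \cite[Appendix~A.2.2]{CDG26} still refers to it.

\paragraph{Promotion}

The closest argument to ours comes from algebraic combinatorics. Haiman~\cite{H92} and Malvenuto and Reutenauer~\cite{MR94} wrote Sch\"utzenberger's promotion operator as a product of involutions, each of which either exchanges two adjacent letters of a word or leaves them in place; see also~\cite{S09}. Ayyer, Klee, and Schilling~\cite{AKS14} used these involutions to define a Markov chain on the linear extensions of a poset, and they showed that its stationary distribution has a product form \cite[Theorem~4.5]{AKS14}. By Lemma~\ref{lem:factor} below, their chain is a closed P\&S queue with one customer per class, additive service rates, and the comparability graph of the poset as its swapping graph. We have not seen this connection made before.

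We borrow the involutions from these works. The proof in~\cite{AKS14} is an induction on the length of the word, with two cases according to the action of the last involution, and one of these cases uses the additive version of our identity~\eqref{eq:invariance}. That induction could be adapted to P\&S queues. We dispense with both the induction and the cases by introducing quantities~$W_p$ of which every incoming flow is a difference.

\paragraph{Contributions}

Our main contribution is a proof of \cite[Theorem~2]{CD21}, under the assumptions of that theorem, in which the partial balance equation is the one-line computation~\eqref{eq:telescope}. The predecessors of a state never have to be written out, and the result for OI queues is obtained along the way as the case of a graph without edges. The proof also identifies what is needed from the routing mechanism. This allows us to answer a question raised in \cite[Remark~2]{CD21}, namely which other mechanisms lead to the same product form, in the case of deterministic mechanisms that do not depend on the rates and are required to work for all rates. We also shorten the proofs of the stability condition and of the closed product forms of~\cite{CD21}. Apart from textbook facts on Markov processes, which we state when we use them, the paper is self-contained.

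\paragraph{Structure of the paper}

Section~\ref{sec:pands} recalls the model and states the theorem, and Section~\ref{sec:proof} contains the whole proof. Stability and other routing mechanisms are the subject of Section~\ref{sec:results}, and closed models that of Section~\ref{sec:closed}. Section~\ref{sec:ccl} ends with an open question.

\section{Pass-and-swap queues} \label{sec:pands}

The model and the theorem in this section are those of~\cite{CD21}, whose notation we mostly keep.

\subsection{Definition} \label{subsec:def}

Let $\I = \{1, \ldots, I\}$ be the set of customer classes. Customers of class~$i$ join the tail of the queue at the points of a Poisson process of rate $\lambda_i > 0$, and these processes are independent. The \emph{state} is the sequence $c = (c_1, \ldots, c_n) \in \I^*$ of the classes present, read from head to tail. Its \emph{macrostate} $|c| = (|c|_1, \ldots, |c|_I)$ counts the customers of each class. We write $c_{1 \ldots p} = (c_1, \ldots, c_p)$, with $c_{1 \ldots 0} = \emptyset$, and $(c,i)$ for the sequence~$c$ followed by~$i$.

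\paragraph{Service rates}

A \emph{rate function} is a function $\mu$ on $\I^*$ that depends only on the macrostate, is non-decreasing in each component of the macrostate, and satisfies $\mu(\emptyset) = 0$ and $\mu(c) > 0$ for $c \neq \emptyset$. We write $\mu(c)$ and $\mu(|c|)$ interchangeably. In state~$c$, the customer in position~$p$ completes service at rate
$$
\Delta\mu(c_{1 \ldots p}) = \mu(c_{1 \ldots p}) - \mu(c_{1 \ldots p-1}),
$$
so that the overall service rate is $\mu(c)$.

\paragraph{Pass-and-swap mechanism}

The \emph{swapping graph} is an undirected graph on~$\I$, possibly with loops, and two classes are \emph{swappable} if they are neighbors in it. On completing service, a customer moves towards the tail until it meets a customer of a swappable class, whose place it takes. The ejected customer continues towards the tail under the same rule. The customer that gets past the tail departs. An OI queue is a P\&S queue whose swapping graph has no edge.

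If the service completion in position~$p$ of a state $d \in \I^n$ leads to state~$c$ and to the departure of a class-$i$ customer, we set $\delta_p(d) = (c,i)$. We read $(c,i)$ as a single sequence of length~$n$, so that $\delta_p$ maps $\I^n$ to itself and preserves the macrostate.

\subsection{Product form} \label{subsec:statement}

The \emph{balance function} of the queue is given by $\Phi(\emptyset) = 1$ and
\begin{equation} \label{eq:Phi}
	\Phi(c) = \prod_{p=1}^n \frac1{\mu(c_{1 \ldots p})},
	\quad \forall c = (c_1, \ldots, c_n) \in \I^*.
\end{equation}
A \emph{stationary measure} is a positive solution of the global balance equations of the Markov process defined by the state. The queue is \emph{stable} if this process is positive recurrent. It is \emph{quasi-reversible} if, in stationarity, the state at any time~$t$ is independent of the arrival times of each class after~$t$ and of the departure times of each class before~$t$ \cite[Section~3.2]{kelly}.

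\begin{theorem}[Comte and Dorsman {\cite[Theorem~2]{CD21}}] \label{theo:main}
	Consider a P\&S queue with arrival rates $\lambda_1, \ldots, \lambda_I$, rate function~$\mu$, and any swapping graph. For each constant $\pi(\emptyset) > 0$,
	\begin{equation} \label{eq:pi}
		\pi(c) = \pi(\emptyset) \, \Phi(c) \prod_{i \in \I} \lambda_i^{|c|_i},
		\quad \forall c \in \I^*,
	\end{equation}
	is a stationary measure. The queue is stable if and only if
	\begin{equation} \label{eq:G}
		G = \sum_{c \in \I^*} \Phi(c) \prod_{i \in \I} \lambda_i^{|c|_i} < +\infty.
	\end{equation}
	In this case, its unique stationary distribution is~\eqref{eq:pi} with $\pi(\emptyset) = 1/G$, the queue is quasi-reversible, and the departures of the different classes form, in stationarity, independent Poisson processes of rates $\lambda_1, \ldots, \lambda_I$.
\end{theorem}

\section{A telescoping proof} \label{sec:proof}

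We factor the transitions in Section~\ref{subsec:factor} and sum their flows in Section~\ref{subsec:steady}.

\subsection{Adjacent exchanges} \label{subsec:factor}

For $1 \le p < n$, let $\tau_p : \I^n \to \I^n$ be the map that exchanges the entries in positions $p$ and $p+1$ if they are \emph{not} swappable, and does nothing if they are. Because the swapping graph is undirected, $\tau_p$ is an involution.

\begin{lemma} \label{lem:factor}
	On $\I^n$, the map $\delta_n$ is the identity and
	\begin{equation} \label{eq:factor}
		\delta_p = \tau_{n-1} \circ \cdots \circ \tau_{p+1} \circ \tau_p,
		\quad \forall p \in \{1, \ldots, n-1\}.
	\end{equation}
\end{lemma}

\begin{proof}
	Follow the transition step by step, keeping the moving customer in the sequence just ahead of the next customer that it will meet. It starts in position~$p$. When it is in position $q < n$, it meets the customer in position $q+1$. If the two are not swappable, it passes, and their entries are exchanged. If they are swappable, it stops, the other customer starts moving, and the sequence is unchanged. Either way, $\tau_q$ has been applied and the moving customer is now in position $q+1$. The moving customer that reaches position~$n$ departs.
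\end{proof}

\subsection{Stationary analysis} \label{subsec:steady}

The next identity is the core of the theorem.

\begin{proposition} \label{prop:flow}
	For each $n \ge 1$ and $b \in \I^n$, we have
	\begin{equation} \label{eq:flow}
		\sum_{p=1}^n \; \sum_{d \in \I^n : \, \delta_p(d) = b}
		\Phi(d) \, \Delta\mu(d_{1 \ldots p})
		= \Phi(b) \, \mu(b)
		= \Phi(b_{1 \ldots n-1}).
	\end{equation}
\end{proposition}

\begin{proof}
	For $d \in \I^n$ and $0 \le p \le n$, let $W_p(d) = \Phi(d) \, \mu(d_{1 \ldots p})$. Then $W_0 = 0$ and, for $p \ge 1$, $W_p(d)$ is the product~\eqref{eq:Phi} with its $p$-th factor deleted. This is the only factor that can change when positions $p$ and $p+1$ are exchanged, since every other prefix keeps its macrostate. Hence
	\begin{equation} \label{eq:invariance}
		W_p \circ \tau_p = W_p,
		\quad \forall p \in \{1, \ldots, n-1\}.
	\end{equation}
	By Lemma~\ref{lem:factor}, each $\delta_p$ is a bijection, and the states $d^p = \delta_p^{-1}(b)$ satisfy $d^n = b$ and $d^{p+1} = \tau_p(d^p)$. Therefore $W_p(d^{p+1}) = W_p(d^p)$, and the left-hand side of~\eqref{eq:flow} telescopes:
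	\begin{equation} \label{eq:telescope}
		\sum_{p=1}^n \big( W_p(d^p) - W_{p-1}(d^p) \big)
		= W_n(d^n) - W_0(d^1)
		= \Phi(b) \, \mu(b).
	\end{equation}
	The second equality in~\eqref{eq:flow} is read off from~\eqref{eq:Phi}.
\end{proof}

\begin{example}
	Suppose that the only edge joins classes~1 and~3, and take $b = (1,2,3)$. Then $d^3 = (1,2,3)$ and $d^2 = d^1 = (1,3,2)$. The terms $p = 1, 2, 3$ of~\eqref{eq:telescope} are
	$$
	\frac1{\mu(1,3)\mu(b)}, \qquad
	\frac1{\mu(1)\mu(b)} - \frac1{\mu(1,3)\mu(b)}, \qquad
	\frac1{\mu(1)\mu(1,2)} - \frac1{\mu(1)\mu(b)},
	$$
	and they add up to $\Phi(1,2)$.
\end{example}

What remains is the usual passage from partial balance to the conclusions of the theorem.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
	Let $c = (c_1, \ldots, c_n) \in \I^*$. If $n \ge 1$, then \eqref{eq:Phi} and \eqref{eq:pi} give
	\begin{equation} \label{eq:balance-1}
		\pi(c) \, \mu(c) = \pi(c_{1 \ldots n-1}) \, \lambda_{c_n}.
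	\end{equation}
	For $i \in \I$, apply~\eqref{eq:flow} to $b = (c,i)$ and multiply by $\pi(\emptyset) \prod_{j \in \I} \lambda_j^{|b|_j}$. All states~$d$ in the sum have macrostate~$|b|$, so that
	\begin{equation} \label{eq:balance-2}
		\pi(c) \, \lambda_i
		= \sum_{p=1}^{n+1} \; \sum_{d : \, \delta_p(d) = (c,i)}
		\pi(d) \, \Delta\mu(d_{1 \ldots p}).
	\end{equation}
	Adding \eqref{eq:balance-1} (if $n \ge 1$) to the sum of \eqref{eq:balance-2} over~$i$ gives the global balance equation of state~$c$. Thus $\pi$ is a stationary measure.

	The process is irreducible, since completions at the head empty the queue and arrivals lead from $\emptyset$ to any state. It is non-explosive, since the number of departures up to any time is at most the initial queue length plus the number of arrivals. Such a process is positive recurrent if and only if it has a stationary measure of finite mass, and when it is recurrent its stationary measure is unique up to a constant factor \cite[Theorems~3.5.2 and~3.5.3]{norris}. This yields the criterion~\eqref{eq:G} and the stationary distribution.

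	Finally, let the queue be stable and stationary, and denote its transition rates by $q(\cdot,\cdot)$. The time-reversed process is a Markov process that jumps from $c$ to $d$ at rate $\pi(d) q(d,c) / \pi(c)$ \cite[Theorem~3.7.1]{norris}. By~\eqref{eq:balance-2}, its jumps that add a class-$i$ customer have total rate~$\lambda_i$ in every state. Hence these jumps form, for $i \in \I$, independent Poisson processes that are independent of the state from which the reversed process starts. If we reverse time at~$t$, they are the departures before~$t$. The arrivals after~$t$ are independent of the state at time~$t$ by construction, so the queue is quasi-reversible.
\end{proof}

\begin{remark}
	In~\cite{BKK95,K11}, all service rates may be multiplied by a factor $\gamma(n) > 0$ that depends on the queue length~$n$. It then suffices to divide $\Phi(c)$ by $\gamma(1) \cdots \gamma(n)$ in \eqref{eq:pi} and~\eqref{eq:G}. The new factors cancel out of \eqref{eq:balance-1} and~\eqref{eq:balance-2}, because all states~$d$ in~\eqref{eq:balance-2} have the same length.
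\end{remark}

\begin{remark}
	The wording of~\cite{CD21} could be read as saying that \emph{every} stationary measure has the form~\eqref{eq:pi}. We have shown this when the process is recurrent, and it can fail otherwise. Take two classes, $\lambda_1 = \lambda_2 = 1$, $\mu(c) = 1$ for $c \neq \emptyset$, and the complete swapping graph with loops. The process is then the random walk with unit rates on the rooted binary tree. The measure~\eqref{eq:pi} is constant, yet the measure equal to~$1$ at $\emptyset$ and to $1 + (-1)^{c_1} (1 - 2^{-n})$ at $(c_1, \ldots, c_n)$ is also stationary.
\end{remark}

\section{Complementary results} \label{sec:results}

Neither result of this section is needed for Theorem~\ref{theo:main}, and their proofs are deferred to the appendix.

\subsection{Stability condition} \label{subsec:stability}

For $\A \subseteq \I$, let $e_\A \in \{0,1\}^I$ be the indicator vector of~$\A$, and set
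$$
\lambda(\A) = \sum_{i \in \A} \lambda_i,
\qquad
\bar\mu(\A) = \lim_{m \to +\infty} \mu(m e_\A) \in [0, +\infty].
$$
The following explicit form of~\eqref{eq:G} is \cite[Theorem~3]{CD21}, which builds on~\cite{BC17,C19}. Its proof in~\cite{CD21} compares the queue with an auxiliary, slower queue. We bound the series directly, by summing geometric series between finitely many distinguished customers. This device is familiar from the partially aggregated states of skill-based queues~\cite{AW14,GR20}.

\begin{theorem} \label{theo:stability}
	The P\&S queue of Section~\ref{subsec:def} is stable if and only if $\lambda(\A) < \bar\mu(\A)$ for each non-empty $\A \subseteq \I$.
\end{theorem}

\begin{proof}
	See Appendix~\ref{app:stability}.
\end{proof}

\subsection{Other routing mechanisms} \label{subsec:converse}

Keep the arrivals and service rates of Section~\ref{subsec:def}, but let the effect of a service completion be arbitrary. More precisely, a \emph{deterministic routing mechanism} consists, for each $n \ge 1$, of maps $\delta_1, \ldots, \delta_n$ from $\I^n$ to itself that preserve the macrostate and do not depend on the arrival rates or on the rate function. A completion in position~$p$ of state~$d$ rearranges the queue into $\delta_p(d)$, after which the last customer departs. The maps are not assumed to be bijective, nor to leave the first $p-1$ positions alone.

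Let $s_p(d)$ be the sequence obtained from~$d$ by exchanging the entries in positions $p$ and $p+1$. A \emph{toggle at~$p$} is an involution $\tau$ of $\I^n$ such that $\tau(d) \in \{d, s_p(d)\}$ for each $d \in \I^n$.

\begin{theorem} \label{theo:converse}
	For a deterministic routing mechanism, the following are equivalent:
	\begin{itemize}
		\item[(i)] The measure~\eqref{eq:pi} is stationary for all arrival rates and all rate functions.
		\item[(ii)] For each $n \ge 1$, the map $\delta_n$ is the identity of $\I^n$, and \eqref{eq:factor} holds for some maps $\tau_1, \ldots, \tau_{n-1}$ such that each $\tau_p$ is a toggle at~$p$.
	\end{itemize}
	When they hold, all conclusions of Theorem~\ref{theo:main} are valid for this mechanism.
\end{theorem}

\begin{proof}
	See Appendix~\ref{app:converse}.
\end{proof}

In words, the mechanisms that satisfy~(i) are the P\&S mechanisms in which the undirected graph consulted at positions $p$ and $p+1$ may depend on $n$, on~$p$, and on the current entries in all other positions. Dorsman and Gardner~\cite{DG24} also give extensions of the P\&S queue that preserve the product form, and we make no claim of priority for particular instances of~(ii). The point of Theorem~\ref{theo:converse} is that there are no other mechanisms satisfying~(i).

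\section{Closed models} \label{sec:closed}

We finally consider the two closed models of \cite[Section~5]{CD21}, which have a fixed population and no external arrivals. In the \emph{closed queue}, the departing customer rejoins the tail, so that a completion in position~$p$ takes state~$d$ to $\delta_p(d)$. In the \emph{closed tandem}, a customer that departs from one of two P\&S queues joins the tail of the other, and the state is the pair $(c;d)$ of the two queue states. The first queue has rate function~$\mu$ and balance function~$\Phi$, and the second has rate function~$\nu$ and balance function~$\Lambda$. Their swapping graphs may differ.

\begin{theorem} \label{theo:closed}
	In both closed models, every communicating class is closed. On each class, the stationary distribution is proportional to $\Phi(c)$ for the closed queue, and to $\Phi(c) \Lambda(d)$ for the closed tandem.
\end{theorem}

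\begin{proof}
	For the closed queue, \eqref{eq:flow} is the global balance equation of state~$b$ for the measure~$\Phi$, with transitions from $b$ to itself counted on both sides.

	For the tandem, consider the measure $\Phi(c) \Lambda(d)$ and a state $(c;d)$ with $d = (d_1, \ldots, d_m)$. If $m \ge 1$, applying~\eqref{eq:flow} to $b = (c, d_m)$ shows that the flow into $(c;d)$ due to completions in the first queue is
	$$
	\Phi(c) \Lambda(d_{1 \ldots m-1}) = \Phi(c) \Lambda(d) \, \nu(d).
	$$
	If $m = 0$, this flow and $\nu(d)$ both vanish. Symmetrically, the flow into $(c;d)$ due to completions in the second queue is $\Phi(c) \Lambda(d) \, \mu(c)$. These two flows add up to the flow out of $(c;d)$.

	In both models, we thus have a positive stationary measure on a finite state space. Consequently no state is transient, every class is closed, and the restriction of the measure to a class is stationary for the irreducible process on that class.
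\end{proof}

This recovers the product forms in \cite[Theorems~4, 5, and~6]{CD21} without the placement orders and isomorphic queues used there. It does not identify the communicating classes, for which placement orders remain the relevant tool.

\section{Conclusion} \label{sec:ccl}

The product form of P\&S queues comes from two facts: a transition is a succession of toggles, and the toggle at~$p$ leaves $\Phi(d) \mu(d_{1 \ldots p})$ unchanged. For deterministic mechanisms that must preserve the product form for all rates, the first fact is also necessary. Our proof of necessity varies the rate function freely, so it says nothing about mechanisms designed for one rate function or for a restricted family, such as that of multi-server queues. It would be interesting to know which additional mechanisms arise there.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{theo:stability}} \label{app:stability}

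For $c \in \I^n$, let $w(c) = \prod_{p=1}^n \lambda_{c_p} / \mu(c_{1 \ldots p})$. By Theorem~\ref{theo:main}, the queue is stable if and only if $G = \sum_{c \in \I^*} w(c)$ is finite.

\paragraph{Necessary condition}

Suppose that $\bar\mu(\A) \le \lambda(\A)$ for some non-empty~$\A$. By monotonicity, $\mu(c) \le \lambda(\A)$ for each $c \in \A^*$. Hence $\sum_{c \in \A^n} w(c) \ge 1$ for each~$n$, and $G = +\infty$.

\paragraph{Sufficient condition}

If the condition holds, we can choose $m \ge 1$ such that
$$
\rho = \max_{\emptyset \neq \A \subseteq \I} \frac{\lambda(\A)}{\mu(m e_\A)} < 1.
$$
Call a customer \emph{early} if it is among the first $m$ customers of its class in the queue. The early customers of a state form a subsequence $a = (a_1, \ldots, a_k)$ with $k \le mI$, so there are finitely many possibilities for~$a$. Fix one, and let $\A_j$ be the set of classes that appear $m$ times in $a_{1 \ldots j}$. Every state with early subsequence~$a$ can be written as
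$$
c = (a_1, u^1, a_2, u^2, \ldots, a_k, u^k),
\quad \text{with } u^j \in \A_j^* \text{ for each } j.
$$
By monotonicity, the factor of $w(c)$ that corresponds to $a_j$ is at most $\lambda_{a_j} / \mu(a_{1 \ldots j})$, and the factor that corresponds to a class-$i$ customer in $u^j$ is at most $\lambda_i / \mu(m e_{\A_j})$. Summing over $u^j$ therefore contributes a factor of at most $\sum_{r \ge 0} \rho^r = (1-\rho)^{-1}$. This includes the case $\A_j = \emptyset$, in which $u^j$ is empty. The states with early subsequence~$a$ thus have total weight at most $w(a) (1-\rho)^{-k}$, and $G$ is finite. \qed

\section{Proof of Theorem~\ref{theo:converse}} \label{app:converse}

\paragraph{Sufficient condition}

Section~\ref{subsec:steady} uses the mechanism only through Lemma~\ref{lem:factor} and the fact that $\tau_p$ is a toggle at~$p$. Hence (ii) implies all conclusions of Theorem~\ref{theo:main}, and in particular~(i).

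\paragraph{Necessary condition}

Assume~(i), and let $F(b)$ denote the left-hand side of~\eqref{eq:flow}, which does not involve the arrival rates. Equation~\eqref{eq:balance-1} holds for any mechanism, so the global balance equation of state~$c$ reduces to
$$
\sum_{i \in \I} \lambda_i \Phi(c) = \sum_{i \in \I} \lambda_i F(c,i).
$$
Since the arrival rates are arbitrary, $F(c,i) = \Phi(c)$ for each~$i$. In other words, \eqref{eq:flow} holds for each non-empty sequence~$b$ and each rate function.

Fix $b \in \I^n$, define $W_p$ as in the proof of Proposition~\ref{prop:flow}, and let $\delta_{n+1}$ be the identity of $\I^n$. Substituting $\Phi(d) \Delta\mu(d_{1 \ldots p}) = W_p(d) - W_{p-1}(d)$ and $\Phi(b) \mu(b) = W_n(b)$ into~\eqref{eq:flow}, and collecting the terms in~$W_p$, we obtain
\begin{equation} \label{eq:polynomial}
	\sum_{p=1}^n \; \sum_{d : \, |d| = |b|}
	W_p(d) \big( \one\{\delta_p(d) = b\} - \one\{\delta_{p+1}(d) = b\} \big) = 0.
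\end{equation}
Each $W_p(d)$ is a monomial in the variables $1/\mu(x)$, where $x$ ranges over the macrostates with $1 \le \|x\| \le n$ and $\|x\| = x_1 + \cdots + x_I$. Any choice of values $\mu(x) \in (\|x\|, \|x\| + 1)$ for $x \neq 0$ defines a rate function. The polynomial in~\eqref{eq:polynomial} therefore vanishes on a non-empty open set, and all its coefficients are zero.

The monomial $W_p(d)$ contains one variable of each size $\|x\| \in \{1, \ldots, n\} \setminus \{p\}$. It thus determines $p$ and the macrostates $|d_{1 \ldots q}|$ for $q \neq p$. If $p = n$, it determines~$d$, because $|d| = |b|$. The vanishing of its coefficient for every~$b$ gives $\delta_n = \delta_{n+1}$, which is the identity.

If $p < n$, the monomial determines $d$ up to the exchange of positions $p$ and $p+1$, and it is the same for $d$ and $s_p(d)$. The vanishing of its coefficient for every~$b$ says that $\delta_p$ and $\delta_{p+1}$ take the same values, with the same multiplicities, on the set $\{d, s_p(d)\}$. On this set, we can therefore write $\delta_p = \delta_{p+1} \circ \tau_p$ for some permutation $\tau_p$ of the set. These sets partition $\I^n$ and have at most two elements each, so the resulting map $\tau_p$ is a toggle at~$p$. Composing the relations $\delta_p = \delta_{p+1} \circ \tau_p$ gives~\eqref{eq:factor}. \qed

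\end{document}
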